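# Verifiable Tree Ensembles with Arbitrarily Small Spread

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether a tree ensemble resists evasion attacks is NP-hard. Verifiable learning avoids this obstacle by keeping the thresholds of different trees more than $2k$ apart, where $k$ is the attacker's budget. In this paper, we show that for every finite $p\ge1$ a separation of $ck$ suffices for exact polynomial-time verification against $L_p$-attackers, *however small the constant $c>0$ is*. The running time can be made linear in the number of trees for every $c$, and quasi-linear in the model size when $c>2^{-1/p}$. Separation is needed only between nodes that a single input can reach together, so our classes strictly contain both large-spread and well-typed ensembles. We also prove that for $L_\infty$-attackers every constant $c<2$ leads to a coNP-complete problem, and we give evidence that the constant $2^{-1/p}$ is optimal.

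## 1 Introduction

A classifier is robust on an input if no small perturbation of that input leads to a wrong prediction. For decision tree ensembles, checking this property is NP-hard [4]. Against $L_p$-attackers with finite $p\ge 1$, it is hard even for additive ensembles of depth one [5].

Calzavara, Cazzaro, Pibiri and Prezza [1] proposed to train models for which the check is easy. They call an ensemble *large-spread* if the thresholds that different trees place on the same feature are more than $2k$ apart. Their main theorem verifies such an ensemble, with $m$ trees and $N$ nodes, in $O(N+m\log m)$ time. Later work extended the approach to boosting [2]. Most recently, Calzavara, Cazzaro and Cordy [3] introduced *well-typed* ensembles, which waive the separation for nodes with contradictory path conditions.

All these results use the distance $2k$, which guarantees that a perturbed feature matters to one tree only. This is a heavy restriction: a feature ranging over $[0,1]$ can be split at the root of at most $\lceil 1/(2k)\rceil$ trees. It is therefore natural to ask how much separation tractability really requires.

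**Contributions.** Let $p\geq1$ be finite, let the separation exceed $ck$ in the path-sensitive sense of [3], and let $q=\lfloor c^{-p}\rfloor$.

1. For every fixed $c>0$, we verify robustness exactly in $O(N^{\max(1,q)}\log^2N)$ time. This is quasi-linear for $c>1/2$ when $p=1$, and for $c>1/\sqrt2$ when $p=2$. A second algorithm takes time linear in the number of trees and polynomial in their size (Section 3).
2. We prove that the verifier of [1] remains correct, unchanged, exactly down to $c=2^{1-1/p}$. We also obtain pseudo-polynomial verification of boosted ensembles for every $c>0$ (Section 3.6).
3. We establish three limits. For $p=\infty$, every $c<2$ is intractable. For $c<2^{-1/p}$, a quasi-linear verifier would detect minimum-weight triangles in near-quadratic time. As $c\to0$, the exponent must grow unless $\mathrm{FPT}=\mathrm{W}[1]$ (Section 4).

## 2 Background

| Symbol | Meaning |
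|---|---|
| $\vec x,\ y$ | Instance to verify and its true label |
| $d$ | Number of features |
| $m,\ N$ | Numbers of trees and nodes in the ensemble $T$ |
| $n$ | Largest number of nodes in one tree |
| $M$ | Size of a majority, $(m+1)/2$ |
| $H(\eta)$ | Region of the node $\eta$ |

### 2.1 Decision Trees and Tree Ensembles

The leaves of a decision tree carry labels in $\{+1,-1\}$. An internal node $\sigma(f,v)$ sends $\vec z\in\mathbb R^d$ to the left if $z_f\le v$, and to the right otherwise. An ensemble has an odd number of trees and predicts by majority. We discard untested features, so $d\le N$.

A *box* is a product $B=B_1\times\dots\times B_d$ of intervals, called its *sides*. The instances that reach a node $\eta$ form a box $H(\eta)$, the *region* of $\eta$.

### 2.2 Robustness

For $k>0$, the attacker can produce any point of the *ball* $A_{p,k}(\vec x)=\{\vec z:\|\vec z-\vec x\|_p\le k\}$. An *attack* is a point $\vec z$ of the ball with $T(\vec z)\ne y$, and $T$ is *robust* on $\vec x$ if there is no attack. A leaf is *wrong* if its label differs from $y$.

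Unless stated otherwise, $p$ is a fixed positive integer. As in [1], arithmetic takes unit time. Hidden constants depend only on $p$ and $c$.

### 2.3 Spread

**Definition 1 (Spread).** The *spread* $\psi(T)$ is the minimum of $|v-v'|$ over all pairs of nodes $\sigma(f,v)$, $\sigma(f,v')$ in different trees. The *path spread* $\psi^*(T)$ is the same minimum, restricted to pairs whose regions intersect. An empty minimum is $+\infty$.

Clearly $\psi^*(T)\ge\psi(T)$. The large-spread condition [1] is $\psi(T)>2k$. The typing rules of [3] amount to $\psi^*(T)>2k$.

## 3 Efficient Robustness Verification

Throughout this section we fix $c>0$, assume $\psi^*(T)>ck$, and let $q=\lfloor c^{-p}\rfloor$.

### 3.1 Key Intuitions

Below spread $2k$, trees interact in two ways. They may *compete*, when one attack raises a feature and another lowers it. They may also *cooperate*, when one long move crosses thresholds of several trees and is paid for only once. Adding up the costs of individual attacks is wrong in both cases.

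Neither phenomenon occurs inside a cube of side $ck$. The ball does not fit in such a cube, but for finite $p$ each of its points has few large coordinates. We exploit this to find $O(\log d)$ cubes such that every point of the ball lies in one of them, except for at most $q$ coordinates. Once the cube and these coordinates are fixed, the trees are independent again.

### 3.2 Narrow Boxes

A threshold $v$ *splits* an interval if the interval contains both a point $\le v$ and a point $>v$. The thresholds of $T$ on feature $f$ partition the real line into maximal unsplit intervals, the *cells* of $f$.

**Definition 2 (Narrow Box).** A nonempty box $B$ is *narrow* if, for every $f$, any two thresholds of $T$ on $f$ that split $B_f$ differ by at most $ck$. A *base box* is a narrow box containing $\vec x$.

A nonempty box whose sides have length at most $ck$ is narrow.

A *jump* is a pair $(f,C)$, where $C$ is a cell of $f$. A *jump set* $J$ is a set of jumps on distinct features, and we write $f\in J$ if it has a jump on $f$. Given a base box $B$, we obtain $B_J$ by replacing $B_f$ with $C$ for each $(f,C)\in J$. The box $B_J$ is again narrow.

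The distance from $\vec x$ to a region need not be attained. We therefore measure costs by formal expressions $\alpha+j\varepsilon$, with $\alpha\in\mathbb R$ and $j\in\mathbb Z$, added componentwise and compared lexicographically. For a nonempty interval $I$, let $w_f(I)$ be $\inf_{\zeta\in I}|\zeta-x_f|^p$, plus $\varepsilon$ if the infimum is not attained. Put
$$w(H)=\sum_f w_f(H_f),\qquad w(J)=\sum_{(f,C)\in J}w_f(C).$$
The following facts are immediate.

**Fact 1.** A nonempty box $H$ meets the ball iff $w(H)\le k^p$.

**Fact 2.** If the intervals $I$ and $I'$ intersect and $x_f\in I$, then $w_f(I\cap I')=w_f(I')$.

Fix a base box $B$. The *residual cost* of a leaf $\lambda$ whose region meets $B_J$ is
$$\rho_J(\lambda)=\sum_{f\notin J}w_f(H_f(\lambda)).$$
Let $\Omega=k^p+1$. For a tree $t$, let $u_t(J)$ be the minimum of $\Omega$ and the residual costs of the wrong leaves of $t$ whose regions meet $B_J$. Finally, define
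$$F_B(J)=w(J)+\text{the sum of the $M$ smallest values among }u_t(J),\ t\in T.$$
Lemma 2 in Appendix A shows that $B_J$ contains an attack iff $F_B(J)\le k^p$.

### 3.3 Covering the Ball

Since $(q+1)^{-1/p}<c$, we can fix rationals $a,b$ with
$$a\ge(q+1)^{-1/p},\qquad 0<b\le\min(a,1),\qquad a+b\le c.$$
Let $R=\lfloor b^{-p}\rfloor$. Each sign vector in $\{+,-\}^d$ defines a base box. Its $f$-th side is $[x_f-bk,\,x_f+ak]$ for the sign $+$, and $[x_f-ak,\,x_f+bk]$ for the sign $-$.

A family of sign vectors is *$(d,R)$-universal* if it exhibits all $2^R$ patterns on every set of $R$ coordinates. Naor, Schulman and Srinivasan [9] construct such a family of size $2^RR^{O(\log R)}\log d$ deterministically, in time $2^RR^{O(\log R)}d\log d$. If $d\le R$, we take all sign vectors instead. Let $\mathcal B$ be the resulting family of $O(\log N)$ base boxes.

### 3.4 Optimization

One value $F_B(J)$ takes $O(N)$ time to compute. Trying every $B\in\mathcal B$ and every $J$ with $|J|\le q$ thus takes $O(N^{q+1}\log N)$ time. The last jump can be handled much faster, because its effect on a tree changes only at that tree's own thresholds. Sweeping over the thresholds evaluates *all* extensions of $J$ by one jump in $O(N\log N)$ total time (Lemma 4).

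### 3.5 Final Algorithm

**Algorithm 1.** For each $B\in\mathcal B$:

1. Compute $F_B(\varnothing)$.
2. For each jump set $J$ with $|J|\le q-1$, compute $F_B(J\cup\{j\})$ for all jumps $j$ on features outside $J$.

Return False if some computed value is at most $k^p$, and True otherwise.

Our main result is proved in Appendix A.

**Theorem 1.** *Fix $p\ge1$ finite and $c>0$, and let $q=\lfloor c^{-p}\rfloor$. If $\psi^*(T)>ck$, Algorithm 1 decides whether $T$ is robust on $\vec x$ against $A_{p,k}$ in deterministic time $O(N^{\max(1,q)}\log^2N)$. In particular, the time is $O(N\log^2N)$ for every $c>2^{-1/p}$.*

Ensembles usually consist of many small trees. In Appendix B we show that the growth of the exponent can be confined to the size of a single tree.

**Theorem 2.** *For every finite $p\ge1$ and every $c>0$ there is a constant $\gamma$ such that robustness of ensembles with $\psi^*(T)>ck$ can be decided in deterministic time $O(m\,n^\gamma)$. For trees of bounded depth, the time is $O(N)$.*

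### 3.6 Further Consequences

In our notation, the verifier of [1] computes for each tree the least cost $w(H(\lambda))$ of a wrong leaf. It reports an attack iff the $M$ smallest of these costs sum to at most $k^p$. This rule works under a weaker hypothesis than was known.

**Theorem 3.** *The verifier of [1] is correct whenever $\psi^*(T)>2^{1-1/p}k$. For every $c<2^{1-1/p}$, it errs on some ensemble with $\psi(T)>ck$.*

Our decomposition also applies to boosted ensembles, which add up leaf scores and compare the total with a cutoff.

**Corollary 1.** *Boosted ensembles with $\psi^*(T)>ck$ and integer scores in $[-Y,Y]$, where $Y\ge1$, can be verified in $O(N^{q+1}mY\log N)$ time.*

Both proofs are in Appendix C. Fully polynomial time cannot be expected in Corollary 1, since the boosted problem is NP-hard already for large spread [2].

## 4 Limits of Efficient Verification

The following results, proved in Appendix D, hold even under the stronger promise $\psi(T)>ck$.

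**Theorem 4.**

1. *Let $p=\infty$ and $0<c<2$. Robustness is coNP-complete for ensembles with $\psi(T)>ck$. This holds even if the trees have depth at most two and each feature occurs in at most two nodes.*
2. *Let $p$ be finite, $c<2^{-1/p}$ and $\alpha\ge1$. Suppose that ensembles of three trees with $\psi(T)>ck$ can be verified in $O(N^\alpha)$ time. Then one can decide in $O(\nu^{2\alpha}\log\nu)$ time whether a $\nu$-vertex graph with polynomially bounded nonnegative integer edge weights has a triangle of weight at most a given bound.*
3. *Let $p$ be finite. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no algorithm verifies ensembles with $\psi(T)>ck$, for all rational $c>0$, in time $\varphi(c)N^{O(1)}$ with $\varphi$ computable and the exponent independent of $c$.*

Assuming $\mathrm P\ne\mathrm{NP}$, this settles which spreads are tractable for $p\in\{1,2,\dots,\infty\}$ and $c>0$. Under either notion of spread, **verification with spread above $ck$ takes polynomial time iff $p<\infty$ or $c\ge2$.** The tractable cases with $c\ge2$ are those of [1, 3].

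## 5 Related Work

Exact verifiers for unrestricted ensembles use integer programming [4], clique search [6] or abstract interpretation [8], and take exponential time in the worst case. Polynomial algorithms are known for single trees [5, 6] and for a constant number of features [6]. Depth-one ensembles are tractable against $L_\infty$-attackers [7], so the depth in Theorem 4(1) is optimal.

The closest works are [1, 2, 3]. They identify conditions under which *every* attack decomposes into independent attacks on single trees. Theorems 1 and 2 apply where this decomposition fails. We borrow the linear-time tree traversal from [1, 6] and the rule of adding the $M$ cheapest costs from [1]. The knapsack view of boosting comes from [2]. Exempting incompatible paths is the idea of [3], and our Lemmas 1 and 2 are a version of its type safety theorem for boxes.

Guessing a few signs through universal families [9] follows color-coding [10] and random separation [11]. Lemma 5 uses the disjoint-events argument familiar from proofs of Bollobás's set-pair inequality [12].

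## 6 Conclusion

For finite $p\geq1$, any constant fraction of the attacker's budget is enough separation for exact polynomial-time verification. For $p=\infty$, the constant $2$ is necessary.

Our results are theoretical, and we have not implemented them. Theorem 3 applies to the existing verifier at no extra cost. In contrast, the constants in Theorem 1 grow quickly as $c$ approaches $(q+1)^{-1/p}$, and we made no attempt to optimize $\gamma$. It remains to determine the best exponent for $c\le2^{-1/p}$ and to measure how much accuracy a smaller spread recovers in training.

## A Proof of Theorem 1

A node $\sigma(f,v)$ is *active* in a box $B$ if its region meets $B$ and $v$ splits $B_f$. We use the following observation.

$(*)$ *If $H(\eta)$ meets $B$ and $B_g\not\subseteq H_g(\eta)$, then some proper ancestor of $\eta$ tests $g$ and is active in $B$.*

Indeed, $H_g(\eta)$ is an intersection of half-lines imposed by proper ancestors of $\eta$. All of them meet $B_g$, and one of them does not contain it. The threshold of that ancestor splits $B_g$, and its region contains $H(\eta)$.

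**Lemma 1.** *If $B$ is narrow, nodes of different trees that are active in $B$ test different features.*

*Proof.* Otherwise, choose active nodes $\eta=\sigma(f,v)$ and $\eta'=\sigma(f,v')$ in different trees, over all $f$, with the least sum of depths. Narrowness gives $|v-v'|\le ck<\psi^*(T)$, so their regions are disjoint. Hence $H_g(\eta)\cap H_g(\eta')=\varnothing$ for some $g$. Both intervals meet $B_g$, so neither contains it. By $(*)$, both nodes have active proper ancestors testing $g$, which contradicts minimality. ∎

**Lemma 2.** *Let $B$ be a base box and $J$ a jump set. Let $\lambda_1,\dots,\lambda_\ell$ be leaves of distinct trees whose regions meet $B_J$. Then $Q=B_J\cap\bigcap_iH(\lambda_i)$ is nonempty and*
$$w(Q)=w(J)+\sum_i\rho_J(\lambda_i).$$
*Consequently, $B_J$ contains an attack iff $F_B(J)\le k^p$.*

*Proof.* If $(f,C)\in J$, each $H_f(\lambda_i)$ meets the cell $C$ and therefore contains it. Thus $Q_f=C$.

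Let $f\notin J$. By $(*)$ and Lemma 1, applied to $B_J$, all but at most one of the intervals $H_f(\lambda_i)$ contain $B_f$. Those that do contain $x_f$, so they have cost zero. Hence $Q_f$ is nonempty, and Fact 2 gives $w_f(Q_f)=\sum_iw_f(H_f(\lambda_i))$. Summing over $f$ proves the formula.

The misclassified part of $B_J$ is the union of the boxes $Q$ obtained from $M$ wrong leaves of distinct trees. By Fact 1, it meets the ball iff one of these boxes costs at most $k^p$. Costs are nonnegative and $\Omega>k^p$, so this is equivalent to $F_B(J)\le k^p$. ∎

**Lemma 3.** *Every point of the ball lies in $B_J$ for some $B\in\mathcal B$ and some jump set $J$ with $|J|\le q$.*

*Proof.* Let $\vec z=\vec x+\vec\delta$ lie in the ball. At most $R$ coordinates satisfy $|\delta_f|>bk$. Choose $B\in\mathcal B$ whose signs agree with those of $\vec\delta$ on these coordinates. Since $b\le a$, we have $z_f\in B_f$ whenever $|\delta_f|\le ak$.

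At most $q$ coordinates satisfy $|\delta_f|>ak$, because $(q+1)a^p\ge1$. For each of them, put in $J$ the cell containing $z_f$. ∎

**Lemma 4.** *Given $B$ and $J$, each $u_t(J)$ can be computed in time linear in the size of $t$, and $F_B(J)$ in $O(N)$ time. All the values $F_B(J\cup\{(f,C)\})$ with $f\notin J$ can be computed in $O(N\log N)$ total time.*

*Proof.* For a node $\eta$ and a feature $g$, define
$$e_g(\eta)=\begin{cases}\Omega&\text{if $H_g(\eta)$ misses the $g$-th side of $B_J$,}\\ 0&\text{otherwise, if } g\in J,\\ w_g(H_g(\eta))&\text{otherwise.}\end{cases}$$
Let $e(\eta)=\sum_ge_g(\eta)$. Then $u_t(J)$ is the minimum of $\Omega$ and the values $e(\lambda)$ of the wrong leaves of $t$. At the root $e$ is zero, and passing to a child changes one term. A depth-first traversal that updates a single box therefore computes all these values in linear time. Linear-time selection [13] then yields $F_B(J)$.

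For $f\notin J$ we have
$$u_t(J\cup\{(f,C)\})=\min\Big(\{\Omega\}\cup\{e(\lambda)-e_f(\lambda):\lambda\text{ a wrong leaf of }t,\ C\subseteq H_f(\lambda)\}\Big).\tag{1}$$
If $t$ does not test $f$, this equals $u_t(J)$.

Suppose that $t$ has $n_{t,f}\ge1$ nodes testing $f$. Cut the left-to-right sequence of its leaves at both ends of each subtree rooted at a child of such a node. This produces $O(n_{t,f})$ runs. Within a run, $H_f(\lambda)$ and $e_f(\lambda)$ are constant, and the traversal can record them.

Build one range-minimum tree for $t$ over the values $e(\lambda)$, using $+\infty$ for correct leaves. With one $O(\log N)$-time query per run, we obtain $O(n_{t,f})$ pairs consisting of an interval $H_f(\lambda)$ and the least value of $e(\lambda)-e_f(\lambda)$ in the run. Expression (1) is the least value whose interval contains $C$, capped at $\Omega$.

Now sort the thresholds on $f$ and sweep its cells from left to right. For each tree testing $f$, keep a heap of the pairs whose intervals contain the current cell. Keep the $m$ current values of (1) in a balanced search tree with subtree sizes and sums. This structure returns the sum of the $M$ smallest values in $O(\log N)$ time.

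Each pair is inserted and deleted at most once, and each cell needs one query. After the sweep, reset the changed entries to $u_t(J)$, so that the search tree is built only once. Feature $f$ thus takes $O(\sum_tn_{t,f}\log N)$ time. Summing over $f$ proves the claim. ∎

*Proof of Theorem 1.* Algorithm 1 evaluates $F_B(J)$ for all $B\in\mathcal B$ and all $J$ with $|J|\le q$. By Lemmas 2 and 3, one of these values is at most $k^p$ iff an attack exists.

There are $O(N)$ jumps and $O(\log N)$ boxes. By Lemma 4, each box takes $O(N)$ time if $q=0$, and $O(N^{q-1}\cdot N\log N)$ time otherwise. Finally, $q\le1$ iff $c>2^{-1/p}$. ∎

## B Proof of Theorem 2

We may assume that $c\le2$ is rational and that $n\ge2$. Let $r=\lfloor(2/c)^p\rfloor$. In this appendix, the exponent in $n^{O(1)}$ depends only on $p$ and $c$.

First, replace every maximal subtree whose region misses the ball by a correct leaf. By Fact 1, one traversal does this in $O(N)$ time. Predictions on the ball are unchanged, and $\psi^*$ does not decrease. From now on, the region of every internal node meets the ball.

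The *window* of $f$ is $[x_f-k,x_f+k]$. A tree *uses* $f$ if it has a threshold on $f$ in the window. The *tiles* of $f$ are those intervals
$$[\,x_f+(i-\tfrac12)ck,\ x_f+(i+\tfrac12)ck\,),\qquad i\in\mathbb Z,$$
that meet the window. Their number $\beta$ is a constant. The tile with $i=0$ is *central*, and it lies inside the window. A point of the ball has at most $r$ coordinates outside the central tiles.

**Lemma 5.** *Each feature is used by at most $\Delta=4\beta(\beta n)^r$ trees.*

*Proof.* Fix $f$ and draw a narrow box with independent sides as follows. Its $f$-th side is a uniformly random tile. Every other side is the central tile with probability $1-1/n$, and a uniformly random tile otherwise.

Suppose that $t$ uses $f$. Choose a topmost node $\eta=\sigma(f,v)$ of $t$ with $v$ in the window, and a point $\vec z$ of the ball in $H(\eta)$. The interval $H_f(\eta)$ meets the window and is defined by thresholds outside it. It therefore contains the window, and in particular $v$.

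It follows that $\eta$ is active whenever the $f$-th side contains $v$ and, for every other feature $g$ tested above $\eta$, the $g$-th side contains $z_g$. This has probability at least
$$\beta^{-1}(\beta n)^{-r}(1-1/n)^n\ge1/\Delta.$$
By Lemma 1, these events are disjoint for different trees. ∎

Let $B$ be the product of the central tiles. We retain only the jumps $(f,C)$ such that some tree uses $f$ and $C$ meets the window. There are at most $1+\Delta n$ such jumps per feature. Resetting an unused feature to $x_f$ preserves an attack. By Lemma 2, an attack therefore exists iff $F_B(J)\le k^p$ for some jump set $J$ of at most $r$ retained jumps.

Suppose that $t$ does not use $f$. For each leaf $\lambda$ of $t$, the interval $H_f(\lambda)$ either contains the window and all cells meeting it, or misses all of them. Hence:

$(**)$ *The value $u_t(J)$ depends only on the jumps of $J$ whose features are used by $t$.*

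The *footprint* $X(J)$ is the set of trees that use a feature of $J$. Two jumps are *adjacent* if their footprints intersect. A *cluster* is a nonempty jump set of size at most $r$ that is connected under adjacency.

A tree uses at most $n$ features, and a jump has at most $\Delta n(1+\Delta n)$ neighbors. Each tree therefore lies in the footprints of at most $K=n^{O(1)}$ clusters, and all clusters can be listed in $m\,n^{O(1)}$ time. Clusters with disjoint footprints involve different features, so their union is a jump set. The footprint of a union of at most $r$ clusters has at most $s=r^2\Delta$ trees.

Rank the trees by $u_t(\varnothing)$, breaking ties by index. Let $P$ consist of the first $M$ trees, and let $Z$ consist of the trees with rank in $(M-s,M+s]$. For a cluster $S$ and an integer $g$ with $0\le|P\cap X(S)|+g\le|X(S)|$, define
$$\mathrm{val}(S,g)=w(S)+\min_{\substack{U\subseteq X(S)\\|U|=|P\cap X(S)|+g}}\ \sum_{t\in U}u_t(S)-\sum_{t\in P\cap X(S)}u_t(\varnothing).$$
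This is the change in cost when $S$ is used to attack $g$ more trees of its footprint than $P$ does. Note that $|g|\le s$.

We now *mark* the following clusters:

- every cluster whose footprint meets $Z$;
- for each $g$, the $sK+1$ clusters of least $\mathrm{val}(\cdot,g)$ among those whose footprints miss $Z$ and for which the value is defined, or all of them if there are fewer.

In total, $n^{O(1)}$ clusters are marked.

**Lemma 6.** *If an attack exists, then $F_B(J)\le k^p$ for some union $J$ of at most $r$ marked clusters with disjoint footprints.*

*Proof.* A *witness* consists of at most $r$ clusters with disjoint footprints, whose union we call $J$, and a set $W$ of $M$ trees, such that:

- $W$ agrees with $P$ outside $X(J)\cup Z$;
- $w(J)+\sum_{t\in W}u_t(J)\le k^p$.

We first show that a witness exists. Take $J$ with $|J|\le r$ and $F_B(J)\le k^p$, and split it into connected components. Let $W$ consist of the $M$ trees of least $u_t(J)$, breaking ties by index. By $(**)$, the set $W\setminus X(J)$ is a prefix of the ranking restricted to $T\setminus X(J)$. Its size lies between $M-s$ and $M$. It thus contains every tree outside $X(J)$ of rank at most $M-s$, and no tree of rank above $M+s$, as required.

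Now choose a witness with the fewest unmarked clusters, and suppose that it contains an unmarked cluster $S$. Let $g=|W\cap X(S)|-|P\cap X(S)|$. Since $S$ is unmarked, there are $sK+1$ marked clusters $S'$ whose footprints miss $Z$ and which satisfy $\mathrm{val}(S',g)\le\mathrm{val}(S,g)$. At most $sK$ clusters have footprints meeting $X(J)$, so we can choose $S'$ with $X(S')\cap X(J)=\varnothing$. On $X(S')$, the set $W$ agrees with $P$ and $u_t(J)=u_t(\varnothing)$.

Replace $S$ by $S'$. On $X(S)$, reset $W$ to agree with $P$. On $X(S')$, replace $W$ by a minimizing set $U$ from the definition of $\mathrm{val}(S',g)$. The size of $W$ changes by $-g+g=0$, and the first condition still holds. By $(**)$, the cost changes by at most $\mathrm{val}(S',g)-\mathrm{val}(S,g)\le0$. This gives a witness with fewer unmarked clusters, a contradiction. ∎

*Proof of Theorem 2.* Using Lemma 4 and linear-time selection, we compute $P$, $Z$, all values $\mathrm{val}(S,g)$ and the marked clusters in $m\,n^{O(1)}$ time. We then evaluate $F_B$ on each of the $n^{O(1)}$ unions described in Lemma 6, including the empty one, in $O(mn)$ time apiece. By Lemmas 2 and 6, some value is at most $k^p$ iff an attack exists. ∎

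## C Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Let $c=2^{1-1/p}\ge1$. If $\vec z$ is an attack, the smallest box containing $\vec x$ and $\vec z$ is a base box. Apply Lemma 2, with $J=\varnothing$, to $M$ wrong leaves reached by $\vec z$. Since $\vec z\in Q$, we get $\sum_iw(H(\lambda_i))=w(Q)\le k^p$. The verifier therefore reports an attack.

Conversely, suppose that $M$ wrong leaves of distinct trees satisfy $\sum_iw(H(\lambda_i))\le k^p$. Then there are points $\vec z_i\in H(\lambda_i)$ with $\sum_i\|\vec z_i-\vec x\|_p^p\le k^p$. Consider the smallest box containing these points and $\vec x$. Each side has the form $[x_f-\alpha,x_f+\alpha']$ with $\alpha^p+\alpha'^p\le k^p$, so $\alpha+\alpha'\le2^{1-1/p}k$ by convexity. It is thus a base box, and Lemma 2 yields an attack.

For sharpness, let $0<c<2^{1-1/p}$ and $\vec x=\vec0$, and choose $\theta$ with $ck/2<\theta<2^{-1/p}k$. Take one tree that is wrong iff $z_1\le-\theta$, one that is wrong iff $z_1>\theta$, and one that is always correct. This ensemble is robust and has spread $2\theta>ck$. The verifier reports an attack, because $2\theta^p<k^p$. ∎

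*Proof of Corollary 1.* Lemma 3 and the formula of Lemma 2 do not depend on how predictions are aggregated. Consider each of the $O(N^q\log N)$ boxes $B_J$. A total score is attained in the intersection of $B_J$ with the ball iff it results from choosing one leaf per tree, each meeting $B_J$, with $w(J)+\sum_i\rho_J(\lambda_i)\le k^p$.

Process the trees in order, storing the least residual cost for each partial score in $[-mY,mY]$. This finds all attainable totals in $O(NmY)$ time per box. It remains to check whether one of them gives the wrong label. ∎

## D Proof of Theorem 4

In all three reductions $\vec x=\vec0$, and every tree is correct on $\vec x$. A *dummy* is a tree consisting of one correct leaf.

**Part 1.** A set of $M$ wrong leaves of distinct trees whose regions have a common point in the ball certifies non-robustness. The problem is therefore in coNP.

For hardness, we reduce from deciding whether a graph $(V,E)$ of maximum degree three has an independent set of size $s\ge1$, which is NP-complete [14]. Let $k=1$ and fix a rational $\theta\in(c/2,1)$. Each feature $f$ will be tested in at most two nodes, which lie in different trees. One checks $z_f\le-\theta$ and the other checks $z_f>\theta$. A tree *holds* $f$ if its check succeeds. The attacker can give each feature to either tree or to neither, but never to both. The spread is at least $2\theta>c$.

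Create one feature per edge and one feature $h_u$ per vertex $u$. Let $e_1,e_2,e_3$ be the features of the edges at $u$, padded with fresh features if $u$ has smaller degree. We build two trees of depth two:

- The tree $t_u$ first tests $e_1$. If it holds $e_1$, it is wrong iff it holds $e_2$. Otherwise, it is wrong iff it holds $h_u$.
- The tree $t'_u$ is wrong iff it holds both $h_u$ and $e_3$.

If both trees are wrong, then $t'_u$ holds $h_u$ and $e_3$, so $t_u$ holds $e_1$ and $e_2$. The vertices with two wrong trees thus form an independent set.

Conversely, let $I$ be an independent set. For $u\in I$, give $e_1,e_2$ to $t_u$ and $h_u,e_3$ to $t'_u$. For $u\notin I$, give only $h_u$ to $t_u$. This makes $|V|+|I|$ trees wrong.

Add $2s-1$ dummies, so that $M=|V|+s$. An attack now exists iff there is an independent set of size $s$.

**Selectors.** The remaining parts use a *selector*: a binary tree of tests $z_g\le0$, with a fresh feature $g$ at every node. The branch followed by $\vec x$ ends in a correct leaf. Every other branch represents one option and continues with further tests. The attacker can select any option at an arbitrarily small cost.

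**Part 2.** Let $\nu\ge3$, let $\omega$ denote the edge weights, and let $\theta\ge0$ be the bound, a polynomially bounded integer. Put $L=\theta+1$. Cap all weights at $L$, and assign weight $L$ to missing edges and to pairs $(i,i)$. Let $D=\kappa\nu L$, where the integer constant $\kappa$ is chosen below.

There is one feature per vertex, and there are two further features $g,g'$. The ensemble consists of a dummy and the following two trees:

- The first selects a pair of distinct vertices $i,j$. It is then wrong iff $z_i>D$, $z_j>D$ and $z_g>\omega(i,j)^{1/p}$.
- The second selects a vertex $l$. It is then wrong iff $z_{g'}>\big(\sum_u\omega(u,l)\big)^{1/p}$ and $z_u>(L-\omega(u,l))^{1/p}$ for every vertex $u$.

Thus $N=O(\nu^2)$. An attack must make both trees wrong. For given selections, the infimum of $\|\vec z\|_p^p$ is
$$2D^p+\omega(i,j)+\sum_{u\ne i,j}\big(L-\omega(u,l)\big)+\sum_u\omega(u,l),$$
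which equals
$$2D^p+(\nu-2)L+\omega(i,j)+\omega(i,l)+\omega(j,l).$$
Set $k^p=2D^p+(\nu-2)L+\theta+\frac12$. An attack then exists iff some triangle has weight at most $\theta$.

The spread is at least $D-L\ge(1-1/\kappa)D$, while $k^p\le(2+1/\kappa)D^p$. Since $c<2^{-1/p}$, a sufficiently large constant $\kappa$ ensures $\psi(T)>ck$.

Finally, round all roots, including $k$, down to $O(\log\nu)$ bits, so that every total cost and $k^p$ change by less than $1/4$. This preserves both the equivalence and the spread bound. The construction takes $O(\nu^2\log\nu)$ time, and the claim follows.

**Part 3.** We reduce from $s$-Clique, which is W[1]-complete [15]. Create a feature $(i,j,u)$ for all $1\le i<j\le s$ and all vertices $u$. For $1\le i\le s$, the tree $t_i$ selects a vertex $u$. It is then wrong iff both of the following hold:

- $z_{(i,j,u)}>1$ for all $j>i$;
- $z_{(j,i,u')}\le0$ for all $j<i$ and all $u'$ not adjacent to $u$, including $u'=u$.

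Add $s-1$ dummies, so that $M=s$, and let $k=s^2$.

Suppose that all the trees $t_i$ are wrong, with selections $u_1,\dots,u_s$. For $i<j$, the tree $t_i$ forces $z_{(i,j,u_i)}>1$, so $t_j$ forces $u_i$ to be adjacent to $u_j$. The selections therefore form a clique.

Conversely, given a clique $u_1,\dots,u_s$, set $z_{(i,j,u_i)}=2$ for all $i<j$. Make the selections with total $L_1$-norm at most $1$, and leave the other features at zero. All the trees $t_i$ are wrong, and $\|\vec z\|_p\le\|\vec z\|_1\le s(s-1)+1\le k$.

The ensemble has polynomial size, and its spread is at least $1>ck$ for $c=1/(2s^2)$. An algorithm as in the statement would thus be a fixed-parameter algorithm for $s$-Clique. ∎
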